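# Invariance Entropy of Hyperbolic Control Sets up to the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Da Silva and Kawan computed the invariance entropy of a hyperbolic chain control set from its unstable determinant, for initial states in a compact subset of the associated control set. We keep their hypotheses and admit all initial states of the chain control set. The stable directions can then contribute, even to the outer invariance entropy. If the control range is a ball and the control vector fields are nondegenerate (a generic condition for at least $4d-1$ inputs in dimension $d$), we prove a lower bound to which each stable direction adds half of the least expansion rate. For one unstable direction, an upper bound shows that the factor one half is optimal. We also construct smooth systems for which the formula gives $\lceil\log_2d\rceil$, the elementary upper bound is $d$, and the outer entropy is $d-O(\log d)$.

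**Keywords:** Invariance entropy; Chain control sets; Hyperbolicity; Maximum principle; Semiconvexity; Cantor sets

## 1 Introduction

The invariance entropy $h_{\rm inv}(K,Q)$ of Colonius and Kawan [4] is the exponential growth rate of the number of open-loop controls needed to keep all states of $K$ inside $Q$. Let $Q$ be a uniformly hyperbolic chain control set with nonempty interior of a smooth control-affine system. Suppose that the Lie algebra rank condition holds on $\operatorname{int}Q$ and that each control keeps exactly one point in $Q$ for all times. Da Silva and Kawan [6] proved that $Q$ is the closure of a control set $D$ and that
$$
h_{\rm inv}(K,Q)=\Lambda(Q):=\inf_u\limsup_{t\to\infty}\frac1t\log\left|\det \mathrm d\varphi_{t,u}|_{E^+_u}\right| \tag{1}
$$
for every compact $K\subset D$ of positive volume. Here $E^+$ is the unstable bundle. The formula is sometimes quoted with $K=Q$, for instance in the introductions of [6] and [14]. We ask whether the restriction $K\subset D$ can in fact be removed.

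To give the formula its best chance, we allow trajectories to leave $Q$ slightly. This leads to the outer invariance entropy $h_{\rm out}(Q)\le h_{\rm inv}(Q,Q)$ of [4], which is always finite and which equals $\Lambda(Q)$ for linear systems. Denote the unstable and stable dimensions by $d^+\ge1$ and $d^-$, their sum by $d$, and the least and greatest expansion rates on $E^+$ by $\underline\lambda$ and $\overline\lambda$. A covering argument from [4] gives $h_{\rm out}(Q)\le d\,\overline\lambda$, as if every direction were unstable. We show that this crude estimate can be almost exact, and that (1) then accounts for a vanishing fraction of the entropy.

Later work does not decide the question. Kawan [12] gave sufficient conditions for the hypotheses of (1). In [7], where only the inequality $h_{\rm inv}(K,Q)\le h_{\rm inv}(Q,Q)$ is noted, the control objective is changed so that (1) applies. The lower bounds in [13, 14] allow $K=Q$, but they never exceed a sum of positive Lyapunov exponents. Yao [16] produced strict invariance entropy without expansion, on a set without interior and with vanishing outer entropy. We know of no earlier lower bound for hyperbolic chain control sets that grows with the stable dimension. All results below are under the hypotheses of (1).

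In Section 3, we assume that the control range is a Euclidean ball and that the control vector fields satisfy a first-order nondegeneracy condition, which is generic for at least $4d-1$ inputs. We prove that
$$
h_{\rm out}(Q)\ge\left(d^+-1+\tfrac12d^-\right)\underline\lambda .
$$
The proof requires no regularity of $\partial Q$. It uses an approximate maximum principle, in the spirit of Ekeland [9].

In Section 4, we show that every such set $Q$ with $d^+=1$, whatever the control range and the number of inputs, satisfies
$$
h_{\rm out}(Q)\le\max\left\{\underline\lambda,\ \tfrac{d-1}2\,\overline\lambda\right\}.
$$
So the coefficient in the lower bound is optimal in this case. The exponent $(d-1)/2$ is that of polytope approximation of convex bodies, and one step adapts the argument of Dudley [8] and Bronshtein and Ivanov [3]. Gaubert, McEneaney and Qu [10] found the same phenomenon in the approximation of value functions. For a bilinear system on projective space, our bounds determine the limit of $h_{\rm out}(Q)$ as the control range shrinks. This limit differs from the unstable eigenvalue exactly when $d\ge4$.

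In Section 5, we show that further unstable directions make the stable ones more expensive. For all $p,n\in\mathbb N$ and $\gamma>0$ we construct a system with $d=n+3p+8$, $d^+=p$, $\underline\lambda=\overline\lambda=1$ and
$$
h_{\rm out}(Q)\ge(1-2^{-p}-\gamma)\,n .
$$
With $p=\lceil\log_2d\rceil$, formula (1) gives $p$, whereas $d-3p-10\le h_{\rm out}(Q)\le d$. The use of digits and squared norms goes back to Behrend [1], and the simulation of automata by clocked differential equations is standard, cf. Branicky [2]. That fractal arrangements of thin tubes can defeat a volume count was suggested to us by Logunov and Zakharov [15]. No result of these three papers is needed.

## 2 Preliminaries

### 2.1 Notation

Throughout, $M$ is a connected $d$-dimensional Riemannian manifold with distance $\varrho$, and $N_\varepsilon(A)$ is the open $\varepsilon$-neighborhood of a set $A$. Norms on $\mathbb R^k$ are Euclidean, and $|J|$ is the length of an arc $J$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on a control function, an initial state, the horizon $\tau$ or the scale $\delta$.

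### 2.2 Hyperbolic Chain Control Sets

We consider systems
$$
\dot x=f_0(x)+\sum_{i=1}^mu_i(t)f_i(x),\qquad u\in\mathcal U=L^\infty(\mathbb R,U),
$$
with $C^\infty$ vector fields and a compact convex set $U\subset\mathbb R^m$ with nonempty interior. A translation of $U$ only changes $f_0$, so it does not matter whether $0\in\operatorname{int}U$. Solutions $\varphi_{t,u}(x)$ are assumed to exist for all $t\in\mathbb R$. In the weak$^*$ topology, $\mathcal U$ is compact and metrizable, and both $\varphi$ and the shift $\theta_tu=u(\cdot+t)$ are continuous. We write $u*v$ for the control that equals $u$ at negative times and $v$ at positive times. It depends continuously on $(u,v)$.

We say that $u$ *keeps $x$ in $N$ until $\tau$* if $\varphi_{t,u}(x)\in N$ for $0\le t\le\tau$. Let $r(\tau,K,N)$ be the least number of controls such that every $x\in K$ is kept in $N$ until $\tau$ by one of them. Then
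$$
h_{\rm inv}(K,N)=\limsup_{\tau\to\infty}\frac1\tau\log r(\tau,K,N),\qquad h_{\rm out}(Q)=\sup_{\varepsilon>0}h_{\rm inv}(Q,N_\varepsilon(Q)).
$$

An *$(\varepsilon,T)$-chain* consists of finitely many trajectory pieces of duration at least $T$, separated by jumps smaller than $\varepsilon$. A *chain control set* is a maximal set which is a union of complete trajectories and in which any two points are joined by $(\varepsilon,T)$-chains for all $\varepsilon,T>0$. Our standing hypothesis is that of [6, Sec. 5.2], with the attracting case excluded.

**(H)** $Q$ is a compact chain control set with nonempty interior, and:

- (a) The Lie algebra generated by $f_0,\dots,f_m$ has full rank on $\operatorname{int}Q$.
- (b) For every $u\in\mathcal U$, exactly one point $x(u)$ satisfies $\varphi_{t,u}(x(u))\in Q$ for all $t\in\mathbb R$.
- (c) There is a continuous invariant splitting $T_{x(u)}M=E^-_u\oplus E^+_u$ with uniform exponential contraction on $E^-$ and expansion on $E^+$. The dimensions are $d^-$ and $d^+\ge1$.

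**2.1 Theorem** ([6, Sec. 5.2])**:** *Under (H), $Q$ is the closure of a control set $D\supset\operatorname{int}Q$, and (1) holds for every compact $K\subset D$ of positive volume.*

The extreme expansion rates are
$$
\underline\lambda=\lim_{t\to\infty}\frac1t\log\min_{u,e}|\mathrm d\varphi_{t,u}e|,\qquad \overline\lambda=\lim_{t\to\infty}\frac1t\log\max_{u,e}|\mathrm d\varphi_{t,u}e|,
$$
where $u\in\mathcal U$ and $e$ is a unit vector in $E^+_u$. If $d^+=1$, then $\Lambda(Q)=\underline\lambda$, because infimum and limit can be interchanged for continuous additive cocycles [6, Sec. 4.2]. We use four consequences of (H).

**(F1)** The map $u\mapsto x(u)$ has a compact graph, so it is continuous. It maps $\mathcal U$ onto $Q$, and $x(\theta_tu)=\varphi_{t,u}(x(u))$. By uniform continuity, $x(u)$ and $x(v)$ are uniformly close if $u=v$ on $[-T,T]$ with $T$ large.

**(F2)** A trajectory which starts and ends in $Q$ stays in $Q$ in between. Otherwise it could be added to $Q$, contrary to maximality. By continuity, the same holds for $\operatorname{int}Q$.

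**(F3)** The shift is topologically mixing [5, Prop. 4.1.1], so some control $u_*$ has $\omega$-limit set $\mathcal U$. If $v=u_*$ on an interval $[T,\infty)$, then by (F1) the trajectory $x(\theta_tv)$ accumulates at every point of $Q$ as $t\to\infty$. By (F2) it eventually stays in $\operatorname{int}Q$. In particular, $\operatorname{int}Q$ is dense in $Q$.

**(F4)** The stable manifold theorem ([11, Thm. 6.2.8], applied along the trajectories $x(\theta_tu)$; see also [13, Sec. 3.2]) provides discs $W^\pm_{\rm loc}(u)$ through $x(u)$, tangent to $E^\pm_u$. In exponential charts they are graphs over balls of a fixed radius. They are uniformly bounded in $C^2$ and depend continuously on $u$ in $C^1$. There is $\eta_*>0$ such that $W^+_{\rm loc}(u)$, respectively $W^-_{\rm loc}(u)$, contains every point whose $u$-trajectory stays $\eta_*$-close to that of $x(u)$ for all $t\le0$, respectively all $t\ge0$. For $0<\lambda<\underline\lambda$,
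$$
\varrho(\varphi_{-t,u}(y),x(\theta_{-t}u))\le C\mathrm e^{-\lambda t}\varrho(y,x(u))\qquad(y\in W^+_{\rm loc}(u),\ t\ge0). \tag{2}
$$
The points that are backward asymptotic to $x(u)$ form an injectively immersed copy $W^+(u)$ of $\mathbb R^{d^+}$. By (F1), it depends only on the past of $u$.

### 2.3 Elementary Estimates

Put $S(u)=\{x(v*u):v\in\mathcal U\}$. The control $u$ keeps these points in $Q$ forever.

**2.2 Lemma:** *Assume (H) and let $0<\lambda<\underline\lambda$. There are $\varepsilon,C>0$ such that the following hold for all $u\in\mathcal U$.*

1. *If $u$ keeps $x\in Q$ in $N_\varepsilon(Q)$ until $\tau$, then $\operatorname{dist}(x,S(u))\le C\mathrm e^{-\lambda\tau}$.*
2. *For $0<\delta\le R$, the intersection of $S(u)$ with a ball of radius $R$ can be covered by $C(R/\delta)^{d^-}$ balls of radius $\delta$.*

**Proof:** There are $\varepsilon,T>0$ such that $\varrho(y,x(v))<\eta_*$ whenever $\varphi_{t,v}(y)\in N_\varepsilon(Q)$ for all $|t|\le T$. Otherwise a limit of counterexamples with $\varepsilon\to0$ and $T\to\infty$ would violate (b).

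Write $x=x(v)$ and put $u'=v*u$. The $u'$-trajectory of $x$ lies in $N_\varepsilon(Q)$ on $(-\infty,\tau]$, so $\varphi_{\tau-T,u'}(x)\in W^+_{\rm loc}(\theta_{\tau-T}u')$. For $\tau\ge T$, (2) gives $\varrho(x,x(u'))\le C\mathrm e^{-\lambda\tau}$. For $\tau<T$ it suffices to enlarge $C$.

By (F1) and (F4), there is $T'$ with $\varphi_{T',u}S(u)\subset W^-_{\rm loc}(\theta_{T'}u)$ for all $u$. The maps $\varphi_{T',u}$ are uniformly bi-Lipschitz on $Q$, which proves the second statement. $\Box$

**2.3 Corollary:** *Under (H), no control keeps a set of positive volume in $Q$ forever, and $d^+\underline\lambda\le h_{\rm out}(Q)\le d\,\overline\lambda$.*

**Proof:** By Lemma 2.2, the points of $Q$ which one control keeps in $N_\varepsilon(Q)$ until $\tau$ fill a volume of at most $C\mathrm e^{-d^+\lambda\tau}$. This gives the first assertion and the lower bound.

For $\lambda>\overline\lambda$ choose $T$ such that $\|\mathrm d\varphi_{T,u}\|<\mathrm e^{\lambda T}$ at $x(u)$ for all $u$. The inequality persists on balls of a uniform radius. Hence, for every $\varepsilon>0$, the control $u$ keeps the ball of radius $c\mathrm e^{-\lambda\tau}$ around $x(u)$ in $N_\varepsilon(Q)$ until $\tau$. The set $Q$ is covered by $C\mathrm e^{d\lambda\tau}$ such balls. $\Box$

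## 3 Lower Bounds from the Exit Boundary

The *exit boundary* of $Q$ is the set
$$
Z=\{x\in Q:\ \varphi_{t,u}(x)\notin\operatorname{int}Q\text{ for all }t\ge0,\ u\in\mathcal U\}.
$$
We will show that $Z$ is large and that one control can serve only a small part of it.

**3.1 Lemma:** *Under (H), every cover of $Z$ by balls of radius $\delta\le1$ has at least $c\,\delta^{-(d-1)}$ elements.*

**Proof:** Fix a control $u$. By Corollary 2.3, there are an open ball $B\subset\operatorname{int}Q$ and $T>0$ with $\varphi_{T,u}(B)\cap Q=\emptyset$. The first point outside $\operatorname{int}Q$ on the trajectory of any $x\in B$ belongs to $Z$, by (F2). Divide $[0,T]$ into intervals of length at most $\delta$. This shows that the points of $B$ whose trajectories meet a given ball of radius $\delta$ during $[0,T]$ lie in $C/\delta$ balls of radius $C\delta$. Their volume is therefore at most $C\delta^{d-1}$. $\Box$

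### 3.1 An Approximate Maximum Principle

Define $P:T^*M\to\mathbb R^m$ by $P(\nu)=(\nu(f_1(x)),\dots,\nu(f_m(x)))$ for $\nu\in T^*_xM$. Our nondegeneracy condition is the following.

**(N)** $U$ is a closed Euclidean ball centered at $0$, and $P$ is an immersion at every nonzero covector over $Q$.

After scaling $f_1,\dots,f_m$, we may take $U$ to be the unit ball.

**3.2 Proposition:** *If $m\ge4d-1$, then $P$ is an immersion at all nonzero covectors for a residual set of tuples $(f_1,\dots,f_m)$ in the Whitney $C^\infty$ topology.*

**Proof:** In coordinates, the property fails over $x$ if and only if there are unit vectors $\nu\in\mathbb R^d$ and $(\xi,\nu')\in\mathbb R^{2d}$ with
$$
\nu\,\mathrm Df_i(x)\,\xi+\nu'f_i(x)=0,\qquad i=1,\dots,m.
$$
For fixed $(\nu,\xi,\nu')$, these are $m$ independent linear conditions on the $1$-jet of the tuple. The bad jets thus form a semialgebraic set of codimension at least $m-(3d-2)>d$. By Thom's jet transversality theorem, a residual set of tuples avoids them. $\Box$

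Since $P$ is linear on fibers, (N) implies that it is injective on each fiber over a neighborhood of $Q$. Moreover, there are $c,\varepsilon_1>0$ such that
$$
|P(\nu)-P(\nu')|\ge c\,\varrho(x,x') \tag{3}
$$
whenever $x,x'\in N_{\varepsilon_1}(Q)$, $\varrho(x,x')\le\varepsilon_1$, $\nu\in T_x^*M$, $\nu'\in T^*_{x'}M$ and $|P(\nu)|=|P(\nu')|=1$. Indeed, take counterexamples with $c,\varepsilon_1\to0$. By injectivity on fibers, $\nu$ and $\nu'$ converge along a subsequence to the same nonzero covector over $Q$. But near that covector $P$ is a bi-Lipschitz embedding. After decreasing $\varepsilon_1$, we also have $|P(\nu)|\ge c|\nu|$ over $N_{\varepsilon_1}(Q)$.

**3.3 Lemma:** *Assume (H) and (N), and let $\delta>0$ be sufficiently small. Suppose that $u$ keeps $x\in Z$ in $N_{\varepsilon_1}(Q)$ until time $1$, and that $\operatorname{dist}(\varphi_{1,u}(x),Q)<\delta$. Then there is a continuous curve of covectors $\nu(t)$ at $\varphi_{t,u}(x)$ with $|P(\nu(t))|=1$ and*
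$$
\|u-P(\nu(\cdot))\|_{L^2[0,1]}\le C\sqrt\delta .
$$

**Proof:** Write $x_t=\varphi_{t,u}(x)$ and $\|\cdot\|$ for the norm of $L^2[0,1]$. Let $V$ be the convex set of admissible controls $v$ on $[0,1]$ with $\|v-u\|\le\sqrt\delta$. Put
$$
E(v)=\exp_{x_1}^{-1}\varphi_{1,v}(x),\qquad A(v)=\int_0^1(\mathrm d\varphi_{1-t,\theta_tu})_{x_t}\sum_i(v_i(t)-u_i(t))f_i(x_t)\,\mathrm dt .
$$
The system is affine in the control, so Gronwall's inequality gives $|E(v)-A(v)|\le C_0\|v-u\|_{L^1}^2\le C_0\delta$ on $V$. By (F3), there is $\zeta_0\in T_{x_1}M$ with $|\zeta_0|<\delta$ and $\exp_{x_1}\zeta_0\in\operatorname{int}Q$. Since $x\in Z$, this vector is not a value of $E$.

*Step 1.* Put $R=(C_0+1)\delta$. We claim that $A(V)$ does not contain the closed ball of radius $\sqrt d\,R$ around $0$. Suppose that it does. Take an orthonormal basis $(e_i)$ and controls $v_i^\pm\in V$ with $A(v_i^\pm)=\pm\sqrt d\,Re_i$. For $\zeta=\sum\zeta^ie_i$ with $|\zeta|\le R$, the control
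$$
v(\zeta)=u+\sum_i\frac{|\zeta^i|}{\sqrt d\,R}\left(v_i^{\operatorname{sgn}\zeta^i}-u\right)
$$
lies in $V$, depends continuously on $\zeta$, and satisfies $A(v(\zeta))=\zeta$. So $\zeta\mapsto\zeta_0+\zeta-E(v(\zeta))$ maps the closed ball of radius $R$ into itself. At a Brouwer fixed point we get $E(v(\zeta))=\zeta_0$, a contradiction.

*Step 2.* As $A(V)$ is convex, some unit covector $\nu_1$ at $x_1$ satisfies $\nu_1\le\sqrt d\,R$ on $A(V)$. Put $\tilde\nu(t)=\nu_1\circ(\mathrm d\varphi_{1-t,\theta_tu})_{x_t}$ and $b(t)=P(\tilde\nu(t))$. Then $|b(t)|\ge c$ and
$$
\int_0^1\langle b,v-u\rangle\,\mathrm dt\le C\delta\qquad(v\in V). \tag{4}
$$
Let $\hat u=b/|b|$ and $s=\|\hat u-u\|$. From $|u|\le1$ we obtain $\langle b,\hat u-u\rangle\ge\frac12|b|\,|\hat u-u|^2$. If $s>\sqrt\delta$, insert $v=u+\sqrt\delta\,(\hat u-u)/s$ into (4). This gives $c\sqrt\delta\,s\le C\delta$. Hence $s\le C\sqrt\delta$ in all cases, and we take $\nu=\tilde\nu/|b|$. $\Box$

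### 3.2 The Main Result

**3.4 Theorem:** *Under (H) and (N),*
$$
h_{\rm out}(Q)\ge\left(d^+-1+\tfrac12d^-\right)\underline\lambda .
$$

**Proof:** Fix $0<\lambda<\underline\lambda$ and $\varepsilon\le\varepsilon_1$ as in Lemma 2.2. For large $\tau$, let $Z_u$ be the set of points of $Z$ which $u$ keeps in $N_\varepsilon(Q)$ until $\tau$. Put $\delta=C\mathrm e^{-\lambda\tau}$, with $C$ so large that
$$
\operatorname{dist}(x,S(u))<\delta\quad\text{and}\quad\operatorname{dist}(\varphi_{1,u}(x),Q)<\delta\qquad(x\in Z_u).
$$
This is possible by Lemma 2.2 and the inclusion $\varphi_{1,u}S(u)\subset Q$.

Choose $\varepsilon_2>0$ such that points of $Q$ at distance at most $\varepsilon_2$ stay $\varepsilon_1$-close on $[0,1]$ under every common control. Let $x,x'\in Z_u$ with $\varrho(x,x')\le\varepsilon_2$, and let $\nu,\nu'$ be the curves from Lemma 3.3. Both $P(\nu(\cdot))$ and $P(\nu'(\cdot))$ are $C\sqrt\delta$-close to $u$ in $L^2$. Hence $|P(\nu(t))-P(\nu'(t))|\le2C\sqrt\delta$ for some $t\in[0,1]$. By (3), the two trajectories are $C\sqrt\delta$-close at that time, and so $\varrho(x,x')\le C\sqrt\delta$.

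It follows that $Z_u$ lies in a bounded number of balls of radius $C\sqrt\delta$. It also lies in $N_\delta(S(u))$. By Lemma 2.2, it can therefore be covered by $C\delta^{-d^-/2}$ balls of radius $\delta$. Lemma 3.1 now yields
$$
r(\tau,Q,N_\varepsilon(Q))\ge c\,\delta^{-(d-1)+d^-/2}\ge c\,\mathrm e^{(d^+-1+d^-/2)\lambda\tau}.
$$
Let $\tau\to\infty$ and then $\lambda\uparrow\underline\lambda$. $\Box$

**3.5 Remark:** If $u$ keeps $x\in Z$ in $Q$ itself until time $1$, then Lemma 3.3 applies for every small $\delta$. The argument above shows that one control does this for only finitely many $x\in Z$. Thus (H) and (N) imply $h_{\rm inv}(Q,Q)=\infty$ when $d\ge2$.

## 4 Upper Bounds for One Unstable Direction

In this section we assume (H) with $d^+=1$. Condition (N) is used only in Corollary 4.4 and Example 4.5.

### 4.1 Unstable Arcs

Put $I(u)=\{x(u*v):v\in\mathcal U\}$. This set depends only on the past of $u$, and
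$$
I(\theta_tu)\subset\varphi_{t,u}I(u)\qquad(t\ge0). \tag{5}
$$

**4.1 Lemma:** *There is $\ell>0$ such that every $I(u)$ is a compact arc in $W^+(u)$ of length at least $\ell$. Every point of $I(u)$ other than its ends can be steered into $\operatorname{int}Q$.*

**Proof:** By (F1) and (F4), $\varphi_{-T,u}I(u)\subset W^+_{\rm loc}(\theta_{-T}u)$ for large $T$. Being compact and connected, $I(u)$ is an arc or a point.

Suppose that $I(u)=\{x\}$. Then every control keeps $x$ in $Q$ forever. The set of points with this property is closed and forward invariant, so by (F3) it equals $Q$. This contradicts Corollary 2.3. The diameter of $I(u)$ is continuous in $u$, and hence it has a positive minimum.

Let $x$ lie strictly between $x(u*v_0)$ and $x(u*v_1)$ on $I(u)$. By (F1), this remains true if we replace both $v_0$ and $v_1$ by $u_*$ on $[T,\infty)$, with $T$ large. By the intermediate value theorem, $x=x(u*v)$ for a convex combination $v$ of the modified controls. Since $v=u_*$ on $[T,\infty)$, (F3) shows that $v$ steers $x$ into $\operatorname{int}Q$. $\Box$

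The next lemma approximates the ends of all these arcs with few controls. It is the counterpart of the polytope approximation in [3, 8].

**4.2 Lemma:** *For $0<\delta\le1$ there is $\mathcal S_\delta\subset\mathcal U$ with $\#\mathcal S_\delta\le C\delta^{-(d-1)/2}$ and the following property. For every $u$ and every end $b$ of $I(u)$, there is $v\in\mathcal S_\delta$ such that the subarc from $x(u*v)$ to $b$ has length at most $\delta$.*

**Proof:** After changing the future of $u$, we may assume that $b=x(u)$. Consider the compact space of pairs $(u,e)$ with $e$ a unit vector in $E^+_u$. Call such a pair *extreme* if $x(u)$ is an end of $I(u)$ and $e$ points out of this arc. It suffices to treat the extreme pairs in a small neighborhood $O$ of a given pair $(u_0,e_0)$.

Take coordinates $(w,y)\in\mathbb R^{d-1}\times\mathbb R$ centered at $x(u_0)$, in which $E^-_{u_0}$ is horizontal and $e_0=\partial_y$. By (F4), we can choose a coordinate box and then $O$ so that, within the box and for all $(u,e)\in O$:

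- $W^-_{\rm loc}(u)$ is a graph $y=g_u(w)$ with $|\nabla g_u|\le\frac12$ and $\|\mathrm D^2g_u\|\le C_0$;
- $W^+_{\rm loc}(u)$ is a graph over the $y$-axis with slope at most $\frac12$, and $e$ points upward.

If $u$ and $u'$ are close, then by (F1) the trajectory of $x(u*u')$ is close to that of $x(u)$ for all $t\le0$ and to that of $x(u')$ for all $t\ge0$. So, after shrinking $O$, the point $x(u*u')$ lies in the box and in $W^+_{\rm loc}(u)\cap W^-_{\rm loc}(u')$ for any two pairs in $O$.

Let $(u,e),(u',e')\in O$ be extreme. Write $x(u)=(w_u,g_u(w_u))$ and put
$$
\Delta(u,u')=g_u(w_u)-g_{u'}(w_u).
$$
Along $W^+_{\rm loc}(u)$, the function $y-g_{u'}(w)$ has derivative at least $\frac34$ with respect to $y$. It vanishes at $x(u*u')$, which belongs to $I(u)$ and hence does not lie above $x(u)$. Consequently $\Delta(u,u')\ge0$, and the arc from $x(u*u')$ to $x(u)$ has length at most $C\Delta(u,u')$. By symmetry, $\Delta(u',u)\ge0$.

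Put $\mu_u=\nabla g_u(w_u)+(C_0+1)w_u$. Taylor's formula gives
$$
\Delta(u,u')+\Delta(u',u)\le\langle\mu_u-\mu_{u'},w_u-w_{u'}\rangle-|w_u-w_{u'}|^2\le\tfrac14|\mu_u-\mu_{u'}|^2 .
$$
The vectors $\mu_u$ of the extreme pairs in $O$ form a bounded subset of $\mathbb R^{d-1}$. This subset contains a $c\sqrt\delta$-net with at most $C\delta^{-(d-1)/2}$ elements, and the corresponding controls have the required property. $\Box$

We also need bounded distortion. There are $\eta_2>0$ and $\kappa\ge1$ such that the following holds. Let $t\in\mathbb N$, and let $J\subset W^+(u)$ be an arc through $x(u)$ with $|\varphi_{j,u}J|\le\eta_2$ for $j=0,\dots,t-1$. Then every subarc $J'\subset J$ satisfies
$$
\kappa^{-1}\|\mathrm d\varphi_{t,u}|_{E^+_u}\|\,|J'|\le|\varphi_{t,u}J'|\le\kappa\,\|\mathrm d\varphi_{t,u}|_{E^+_u}\|\,|J'|. \tag{6}
$$
Indeed, the arcs $\varphi_{j,u}J$ lie in local unstable manifolds, and by (2) the sum of their lengths is bounded. By the $C^2$ bounds, the logarithm of the stretching factor of the time-one map is uniformly Lipschitz along them.

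### 4.2 The Main Result

**4.3 Theorem:** *If (H) holds with $d^+=1$, then*
$$
h_{\rm out}(Q)\le\max\left\{\underline\lambda,\ \tfrac{d-1}2\,\overline\lambda\right\}.
$$

**Proof:** Fix $\varepsilon>0$, $\lambda>\overline\lambda$ and $\lambda'>\underline\lambda$. A point near an end of its arc will receive an almost extremal control until it is far from both ends. From then on, Theorem 2.1 applies. We proceed in three steps.

*Step 1.* Choose $0<\eta_1\le\min\{1,\eta_2,\ell/2\}$ such that all time-one images of arcs of length at most $\eta_1$ which meet $Q$ have length at most $\ell/2$. Put $\eta_0=\eta_1/(2\kappa^2)$. Let $K_0$ be the set of all points $x(u)$ that divide $I(u)$ into two arcs of length at least $\eta_0$.

The set $K_0$ is compact. To see this, let $u_k\to u$ with every $u_k$ as in the definition. The two points at arc distance $\eta_0$ from $x(u_k)$ have the form $x(u_k*v_k^\pm)$. Pass to limits $v^\pm$ along a subsequence. By (F1) and (F4), the points $x(u*v^\pm)$ lie at arc distance $\eta_0$ on the two sides of $x(u)$.

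By Lemma 4.1, finitely many controls steer all points of $K_0$ into one compact set $K\subset\operatorname{int}Q$ of positive volume, each control at its own fixed time. By (F2), the trajectories stay in $Q$ on the way. As $\Lambda(Q)=\underline\lambda$, Theorem 2.1 gives
$$
r(t,K_0,Q)\le C\,r(t,K,Q)\le C\mathrm e^{\lambda't}\qquad(t\ge0). \tag{7}
$$

*Step 2.* Let $\tau\in\mathbb N$ and $\delta=c_1\mathrm e^{-\lambda\tau}$, where $c_1>0$ is small. Take $x=x(u)\in Q\setminus K_0$. The subarc $J$ from $x$ to some end $b$ of $I(u)$ has length $a<\eta_0$.

Suppose that $a\le\delta$. For some $v\in\mathcal S_\delta$, the arc from $x$ to $x(u*v)$ has length at most $\delta$. By (6) and induction, its images under this control have length at most $Cc_1$ up to time $\tau$. If $c_1$ is small enough, $v$ therefore keeps $x$ in $N_\varepsilon(Q)$ until $\tau$.

Suppose now that $a>\delta$. Choose $k\in\mathbb N$ with $a/4<2^{-k}\le a/2$, and choose $v\in\mathcal S_{2^{-k}}$ for the end $b$. Put $u'=u*v$ and $b'=x(u')$. Then $b'\in J$, and the subarc $J'$ from $x$ to $b'$ has length at least $a/2$. Let $t$ be the first positive integer with $|\varphi_{t,u'}J|\ge\eta_1$. It exists by (6). The same estimate and the choice of $\eta_1$ give
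$$
|\varphi_{t,u'}J|\le\ell/2,\qquad|\varphi_{t,u'}J'|\ge\eta_0,\qquad\eta_1\le C\mathrm e^{\lambda t}a .
$$
Together with $a>\delta$, the last inequality implies
$$
2^k\le C\mathrm e^{\lambda\min\{t,\tau\}}. \tag{8}
$$

The arc $I(\theta_tu')$ contains $\varphi_{t,u'}(b')$. By (5), its end on the side of $b$ lies between $\varphi_{t,u'}(b')$ and $\varphi_{t,u'}(b)$. Since the arc has length at least $\ell$, it contains $\varphi_{t,u'}(x)$, at arc distance at least $\eta_0$ from this end and at least $\ell/2$ from the other. Thus $\varphi_{t,v}(x)\in K_0$. By (F2), $v$ keeps $x$ in $Q$ until $t$.

*Step 3.* In the second case of Step 2, $v$ alone suffices if $t\ge\tau$. Otherwise we continue at time $t$ with one of $r(\tau-t,K_0,Q)$ controls. Sum over the values $j=\min\{t,\tau\}$ and over the $k$ allowed by (8). Lemma 4.2 and (7) give
$$
r(\tau,Q,N_\varepsilon(Q))\le r(\tau,K_0,Q)+\#\mathcal S_\delta+C\sum_{j=1}^\tau j\,\mathrm e^{\frac{d-1}2\lambda j}\,\mathrm e^{\lambda'(\tau-j)} .
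$$
The right-hand side is at most $C\tau^2\exp(\tau\max\{\lambda',\frac{d-1}2\lambda\})$. Since $\varepsilon,\lambda,\lambda'$ were arbitrary, the theorem follows. $\Box$

Combining this with Corollary 2.3 and Theorem 3.4, we obtain matching coefficients.

**4.4 Corollary:** *If (H) and (N) hold with $d^+=1$, then*
$$
\max\left\{1,\tfrac{d-1}2\right\}\underline\lambda\ \le\ h_{\rm out}(Q)\ \le\ \max\left\{1,\tfrac{d-1}2\right\}\overline\lambda .
$$

**4.5 Example:** Consider the system induced on $\mathbb{RP}^d$ by $\dot z=(A+u(t))z$. Here $A=\operatorname{diag}(a_0,\dots,a_d)$ with $a_0>\dots>a_d$, and $u(t)$ is any matrix of Frobenius norm at most $\rho$. Let $Q_\rho$ be the chain control set containing the eigenline of $a_1$. For $u=0$, this line is a hyperbolic equilibrium whose only unstable eigenvalue is $a_0-a_1$, and it is a chain component.

As $\rho\to0$, the sets $Q_\rho$ shrink to this equilibrium [5, Cor. 3.4.10]. By the persistence of hyperbolic equilibria under small time-dependent perturbations, each control has exactly one complete trajectory nearby. These trajectories are uniformly hyperbolic, with $\underline\lambda,\overline\lambda\to a_0-a_1$. Their union is $Q_\rho$, because the shift is chain transitive. The control vector fields span every tangent space, so (a) holds, and all points close enough to the equilibrium are equilibria of admissible constant controls. Thus (H) holds for small $\rho$.

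A covector at the line through a unit vector $z$ is a vector $\nu\perp z$, and $P(\nu)=\nu z^{\mathsf T}$. Suppose that $\dot\nu z^{\mathsf T}+\nu\dot z^{\mathsf T}=0$ with $\nu\ne0$ and $\dot z\perp z$. Multiplying by $z$ gives $\dot\nu=0$, and then $\dot z=0$. So (N) holds, and
$$
\lim_{\rho\to0}\Lambda(Q_\rho)=a_0-a_1,\qquad\lim_{\rho\to0}h_{\rm out}(Q_\rho)=\max\left\{1,\tfrac{d-1}2\right\}(a_0-a_1).
$$

## 5 Hyperbolic Sets of Almost Maximal Entropy

In Section 3, an accuracy $\delta$ in an unstable direction forced an accuracy $\delta^{1/2}$ in the stable ones. We now iterate this effect. The control will subtract vectors $c_1,\dots,c_p$, taken from Cantor sets, from a stable variable $w\in\mathbb R^n$. The $j$-th unstable variable records the magnified decrease of $|w|^2$ caused by $c_j$. The first record determines $c_1$ up to $\delta^{1/2}$. Because of the gaps in the Cantor sets, the second can then determine $c_2$ up to about $\delta^{3/4}$, and so on.

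### 5.1 A System That Reads Digits

Fix $p,n\in\mathbb N$ and an integer $q\ge3$. In this section $\kappa=11n$. Put $B_p=(2\kappa)^q$ and $B_j=B_{j+1}^q$ for $j<p$, so that $\log B_j\ge6$. Define
$$
A_j=\kappa\mathbb Z^n\cap[0,B_j/2]^n,\qquad\mathcal C_j=\Big\{\sum_{k\ge1}a_kB_j^{-k}:a_k\in A_j\Big\}\subset[0,1]^n .
$$
Then $\#A_j\ge(B_j/2\kappa)^n\ge B_j^{\,n(1-1/q)}$. Choose maps $\mathbf a_j:\mathbb Z\to A_j$ which send $\{1,\dots,\#A_1\}$ onto $A_j$.

**The clock.** Let $z=(\zeta,\alpha,\beta)\in\mathbb C\times\mathbb R\times\mathbb R$ obey
$$
\ddot z+2\dot z+z=u . \tag{9}
$$
This is a stable linear system with state $\sigma=(z,\dot z)\in\mathbb R^8$. The argument of $\zeta$ will serve as a clock, $\alpha$ will select a digit, and $\beta$ will select the stage $j$. Let $\Omega\subset\mathbb R^8$ be the open set on which

1. $\zeta\ne0$ and $\omega:=\frac1{2\pi}\operatorname{Im}(\dot\zeta/\zeta)\in(\frac12,2)$;
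2. if $\operatorname{Im}\zeta\le0$, then $\alpha,\beta\notin\frac12+\mathbb Z$;
3. if $\beta\in\frac12+\mathbb Z$, then $\dot\beta>0$.

Put $\vartheta=\frac1{2\pi}\arg\zeta$. Choose smooth $1$-periodic functions $\psi_j$ with support in $(\frac12,1)+\mathbb Z$ and $\int_0^1B_j^{-s}\psi_j(s)\,\mathrm ds=B_j^{-1}$. Writing $\lfloor\cdot\rceil$ for the nearest integer, define on $\Omega$
$$
G_j(\sigma)=\begin{cases}\omega\,\psi_j(\vartheta)\,\mathbf a_j(\lfloor\alpha\rceil)&\text{if }\operatorname{Im}\zeta\le0\text{ and }\lfloor\beta\rceil=j,\\0&\text{otherwise.}\end{cases}
$$
These maps are smooth, by condition 2 and the choice of the supports.

A *program* is a sequence $(\alpha_k,\beta_k)_{k\ge0}$ in $\{1,\dots,\#A_1\}\times\{1,\dots,p\}$ with $\alpha_0=\beta_0=1$ and $\beta_k$ nondecreasing. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,\frac18]$, $\chi=1$ on $[\frac38,\infty)$ and $\chi'>0$ in between. A program defines the curve
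$$
\zeta(t)=\mathrm e^{2\pi\mathrm it},\qquad(\alpha,\beta)(k+s)=(1-\chi(s))(\alpha_k,\beta_k)+\chi(s)(\alpha_{k+1},\beta_{k+1}),\quad0\le s\le1.
$$
The resulting curves $\sigma(t)$ start at a common point $\sigma_0$. They are made up of finitely many different pieces, so their union is a compact set $\Gamma\subset\Omega$.

Choose a compact neighborhood $\Omega_0\subset\Omega$ of $\Gamma$. Extend $\omega$ and $G_j$ from $\Omega_0$ to smooth maps on $\mathbb R^8$ with $\frac12\le\omega\le2$. Let $g:\mathbb R^8\to[0,1]$ be smooth, with $g=0$ on $\Gamma$ and $g=1$ outside $\operatorname{int}\Omega_0$.

**The system.** Together with (9), the equations
$$
\dot\xi_j=(2-\omega\log B_j)\,\xi_j,\qquad\dot\eta_j=(-1-\omega\log B_j)\,\eta_j,\qquad\dot w=-w-\sum_{j=1}^p\eta_jG_j(\sigma)
$$
define a system $\dot X=F(X,u)$ for $X=(\sigma,\xi,\eta,w)\in\mathbb R^{8+2p+n}$. Put $H_j(X)=\xi_j\langle w,G_j(\sigma)\rangle$ and $H=(H_1,\dots,H_p)$. With $y\in\mathbb R^p$, the full system is
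$$
\dot X=F(X,u)+v,\qquad\dot y=y-H(X)+v'+L\,(g(\sigma)+v_0)\,e_1 . \tag{10}
$$
Its control $\mathbf u=(u,v,v',v_0)$ ranges over the compact convex body given by $|u|\le R$ and $|(v,v')|\le v_0\le R$. The inputs $v,v'$ provide accessibility. The last term of (10) penalizes their use, as well as any departure from $\Omega_0$.

We will use the initial values
$$
X_0=(\sigma_0,(1,\dots,1),(r_1,\dots,r_p),w_0),\qquad r_j\in(0,1],\quad w_0\in[0,2]^n. \tag{11}
$$
Fix $R$ so large that all program curves solve (9) with $|u|\le R$, and that $|F(X_0,0)|\le R$ for all points (11). The constant $L>0$ will be fixed after Lemma 5.2.

**5.1 Lemma:** *The union $Q$ of all bounded complete trajectories of (10) satisfies (H). The bundle $E^+$ is the $y$-space, and $|\mathrm d\varphi_{t,\mathbf u}e|=\mathrm e^t|e|$ on it.*

**Proof:** The system is triangular in the order $\sigma$, $(\xi,\eta)$, $w$, $y$, and each block is affine in its own variable. So solutions exist for all times. The first three blocks are uniformly exponentially stable, since $2-\omega\log B_j\le-1$, and the last one has linear part $\dot y=y$. Solving block by block, we find exactly one bounded complete solution for each control, with a uniform bound.

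The graph of $\mathbf u\mapsto x(\mathbf u)$ is therefore closed and bounded. So $Q$ is compact, and the control flow on this graph is conjugate to the chain transitive shift. Hence $Q$ lies in a chain control set $Q'$.

Fix $T$ large. Every point of $Q'$ lies on a $(1,T)$-chain from $Q$ to $Q$. Block by block, $X$ is uniformly bounded along such chains. So is $y$, because once $|y|$ exceeds a certain constant, it increases from each point of the chain to the next. Thus $Q'$ is a bounded union of complete trajectories, which means $Q'=Q$.

The variational equation along $Q$ is block triangular, with bounded off-diagonal blocks and the diagonal blocks just described. This gives (c) and the assertion on $E^+$. The vector fields of the inputs $v,v'$ span every tangent space, which gives (a). Finally, take the equilibrium of a constant control in the interior of the control range. All nearby points are equilibria for other values of $v,v'$, so $\operatorname{int}Q\ne\emptyset$. $\Box$

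For an initial value (11) and a control $\mathbf u$, put
$$
Y=\int_0^\infty\mathrm e^{-t}\big(H(X(t))-v'(t)\big)\,\mathrm dt,\qquad\Pi=\int_0^\infty\mathrm e^{-t}\big(g(\sigma(t))+v_0(t)\big)\,\mathrm dt .
$$
Neither quantity depends on $L$. The solution through $(X_0,Y-L\Pi e_1)$ is bounded for $t\ge0$. It has a bounded extension to $t\le0$, since an admissible constant control holds $X$ at $X_0$. Therefore this solution lies in $Q$.

**5.2 Lemma:** *There is $C_1>0$, independent of $L$, with the following property. For every control $\mathbf u$ and all $r_1,\dots,r_p\in(0,1]$ there are $c_j'\in r_j\mathcal C_j$ such that, for every $w_0\in[0,2]^n$,*
$$
\left|Y_j-\frac{|w'_{j-1}|^2-|w'_j|^2}{2r_j}\right|\le C_1\Pi,\qquad\text{where }w_j'=w_0-c_1'-\dots-c_j'.
$$
*For the control of a program, with $(v,v',v_0)=0$, we have $\Pi=0$ and $c'_j=r_j\sum_{k\ge1,\ \beta_k=j}\mathbf a_j(\alpha_k)B_j^{-k}$.*

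**Proof:** All forward solutions $X(t)$ from the points (11) stay in one compact set, which does not depend on $L$. Let $\bar X$ be the solution obtained by replacing $v$ with $0$. Block by block, stability gives $|X(t)-\bar X(t)|\le C\int_0^tv_0(s)\,\mathrm ds$. Hence $\int_0^\infty\mathrm e^{-t}|X-\bar X|\,\mathrm dt\le C\Pi$, and so
$$
\Big|Y-\int_0^\infty\mathrm e^{-t}H(\bar X)\,\mathrm dt\Big|\le C\Pi,\qquad\int_0^\infty\mathrm e^{-t}g(\bar\sigma)\,\mathrm dt\le C\Pi . \tag{12}
$$
In the rest of the proof all variables refer to $\bar X$.

Let $t_0\le\infty$ be the first time at which $\sigma$ leaves $\operatorname{int}\Omega_0$. If $t_0$ is finite, then $g(\sigma(t_0))=1$. As $g\circ\sigma$ is uniformly Lipschitz, (12) implies $\mathrm e^{-t_0}\le C\Pi$. Before $t_0$, the continuous branch of $\vartheta$ with $\vartheta(0)=0$ satisfies $\dot\vartheta=\omega>\frac12$. Let $t_1$ be the last time in $[0,t_0]$ at which $\vartheta$ is an integer, with $t_1=\infty$ if $t_0=\infty$. Then $t_1\ge t_0-2$, so the times after $t_1$ contribute at most $C\Pi$ to $\int\mathrm e^{-t}H\,\mathrm dt$.

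Before $t_1$ we have $\xi_j=\mathrm e^{2t}B_j^{-\vartheta}$ and $\eta_j=r_j\mathrm e^{-t}B_j^{-\vartheta}$. For $\hat w=\mathrm e^tw$, this gives
$$
\frac{\mathrm d\hat w}{\mathrm dt}=-\sum_jr_jB_j^{-\vartheta}G_j(\sigma),\qquad\mathrm e^{-t}H_j=B_j^{-\vartheta}\langle\hat w,G_j(\sigma)\rangle . \tag{13}
$$
Consider the $k$-th cycle $k-1\le\vartheta\le k$. All $G_j$ vanish on its first half. On its second half, $\lfloor\alpha\rceil$ and $j=\lfloor\beta\rceil$ are constant by condition 2. If $j\notin\{1,\dots,p\}$, both right-hand sides in (13) vanish throughout the cycle. Otherwise the cycle subtracts $r_j\mathbf a_j(\lfloor\alpha\rceil)B_j^{-k}$ from $\hat w$. It then contributes only to the $j$-th component of $\int\mathrm e^{-t}H\,\mathrm dt$, and by (13) the contribution is the decrease of $|\hat w|^2/(2r_j)$.

Let $c_j'\in r_j\mathcal C_j$ be the total vector subtracted in the cycles with index $j$. It does not depend on $w_0$. By condition 3, $\beta$ never crosses a half-integer downward, so the indices occur in nondecreasing order. The contributions to the $j$-th component therefore telescope to $(|w'_{j-1}|^2-|w'_j|^2)/(2r_j)$. For a program, $\sigma$ stays in $\Gamma$, which gives the last assertion. $\Box$

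From now on, $L=2C_1$.

### 5.2 The Main Result

**5.3 Theorem:** *Let $p,n\in\mathbb N$, $\gamma>0$ and $d=n+3p+8$. There is a smooth control-affine system on $\mathbb R^d$ with a chain control set $Q$ satisfying (H), such that $d^+=p$, $\underline\lambda=\overline\lambda=1$, $\Lambda(Q)=p$ and*
$$
h_{\rm out}(Q)\ge(1-2^{-p}-\gamma)\,n .
$$

**Proof:** We use (10) with $q\ge\max\{3,3/\gamma\}$. By Lemma 5.1, only the last inequality remains to be shown. We choose scales, define many points of $Q$, and prove that no control serves two of them.

*Step 1.* Let $N_0=0$, let $N_1$ be a large integer, and put $r_1=1$, $s_1=B_1^{-N_1}$, $\delta=s_1^2$ and $T=\log(1/\delta)$. For $j<p$, define recursively
$$
r_{j+1}=\frac{2s_j}\kappa B_{j+1}^{\,N_j+1},\qquad s_{j+1}=r_{j+1}B_{j+1}^{-N_{j+1}},
$$
where $N_{j+1}$ is the largest integer for which $s_{j+1}^2\ge r_{j+1}\delta$. Thus $r_j\delta\le s_j^2$ for all $j$.

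Let $T_j=\log(r_j/\delta)$, so that $T_1=T$. With errors that stay bounded as $N_1\to\infty$,
$$
N_j\log B_j=\tfrac12T_j+O(1),\qquad\log(s_j/\delta)=\tfrac12T_j+O(1),\qquad T_{j+1}=\tfrac12\big(1+\tfrac1q\big)T_j+O(1).
$$
Hence $r_j\le1$ for large $N_1$, and $s_{j+1}/s_j\to0$. Moreover $T_{j-1}\le2T_j+O(1)$ and $T_j\ge2^{1-j}T-O(1)$. Since $N_{j-1}\log B_j=T_{j-1}/(2q)+O(1)$ for $j\ge2$, we obtain
$$
(N_j-N_{j-1})\log B_j\ge\big(1-\tfrac2q\big)2^{-j}T-O(1),\qquad j=1,\dots,p. \tag{14}
$$

*Step 2.* A *word* is a tuple $(c_1,\dots,c_p)$ of the form
$$
c_j=r_j\sum_{k=N_{j-1}+1}^{N_j}a_kB_j^{-k},\qquad a_k\in A_j,\quad a_{N_{j-1}+1}=(\kappa,\dots,\kappa).
$$
Different digits give different words. By (14), the number $W$ of words satisfies
$$
\log W\ge n\big(1-\tfrac1q\big)\big(1-\tfrac2q\big)(1-2^{-p})\,T-O(1)\ge(1-2^{-p}-\gamma)\,nT-O(1). \tag{15}
$$

For a word, put $w_j=c_{j+1}+\dots+c_p$, so that $w_p=0$. The prescribed first digit and the choice of $r_{j+1}$ give $c_{j+1}\in[2s_j,2s_j+2s_j/\kappa]^n$. For large $N_1$ it follows that $w_0\in[0,2]^n$ and
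$$
w_j\in[2s_j,3s_j]^n\quad(1\le j<p),\qquad|w_j|^2\le9ns_j^2\quad(1\le j\le p). \tag{16}
$$
Associate with the word the point $(X_0,y)$, where $X_0$ is given by (11) and
$$
y_j=\frac{|w_{j-1}|^2-|w_j|^2}{2r_j}.
$$
Some program produces the digits of the word and then only zeros. By the last assertion of Lemma 5.2, $(X_0,y)\in Q$.

*Step 3.* Put $\tau=T+\log(1+\operatorname{diam}Q)$. Suppose that $\mathbf u$ keeps the point of some word in the $1$-neighborhood of $Q$ until $\tau$. Let $c_j'$ and $w_j'$ be as in Lemma 5.2. The solutions through $(X_0,y)$ and $(X_0,Y-L\Pi e_1)$ separate by the exact factor $\mathrm e^t$, and the second lies in $Q$. Therefore
$$
|y-Y+L\Pi e_1|\le\delta . \tag{17}
$$

Take the first component of (17). With Lemma 5.2, $L=2C_1$, $r_1=1$ and $w_0'=w_0$, it gives
$$
|w_1'|^2+2C_1\Pi\le|w_1|^2+2\delta\le(9n+2)\,\delta .
$$
In particular, $2r_j(C_1\Pi+\delta)\le(9n+4)s_j^2$. The other components of (17), together with Lemma 5.2 and (16), now yield
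$$
|w_j'|^2+\big(|w_{j-1}|^2-|w'_{j-1}|^2\big)\le|w_j|^2+(9n+4)s_j^2\le25ns_j^2 . \tag{18}
$$
By the preceding display, (18) also holds for $j=1$.

*Step 4.* Put $D_j=w_j-w_j'=\sum_{i\le j}(c_i'-c_i)$, with $D_0=0$. We show by induction that
$$
c_j'-c_j\in[0,s_j]^n\quad\text{and}\quad D_j\in[0,2s_j]^n,\qquad j=1,\dots,p. \tag{19}
$$
If $j\ge2$, the induction hypothesis and (16) give
$$
|w_{j-1}|^2-|w'_{j-1}|^2=\langle D_{j-1},2w_{j-1}-D_{j-1}\rangle\ge2s_{j-1}|D_{j-1}| .
$$
By (18) and $s_j/s_{j-1}\to0$, for large $N_1$ we conclude that
$$
D_{j-1}\in[0,s_j]^n\quad\text{and}\quad|w_j'|\le5\sqrt n\,s_j .
$$
For $j=1$, these two statements follow directly from $D_0=0$ and (18). In either case,
$$
|c_j'-c_j|=|w_j-w_j'-D_{j-1}|\le9\sqrt n\,s_j<(\kappa-1)s_j .
$$
On the other hand, $c_j\in\kappa s_j\mathbb Z^n$. Cutting the expansion of $c_j'$ after $N_j$ digits shows that $c_j'\in\kappa s_j\mathbb Z^n+[0,s_j]^n$. Hence $c_j'-c_j\in[0,s_j]^n$, and then $D_j\in[0,2s_j]^n$. This proves (19).

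By (19), $c_j$ is obtained by rounding $c_j'$ down to the lattice $\kappa s_j\mathbb Z^n$. The vectors $c_j'$ depend on $\mathbf u$ but not on the word. So every control serves at most one word, and for $\varepsilon=1$ we get $r(\tau,Q,N_\varepsilon(Q))\ge W$. Since $\tau=T+O(1)$, the theorem follows from (15) as $N_1\to\infty$. $\Box$

**5.4 Corollary:** *For every $d\ge24$ there is a smooth control-affine system on $\mathbb R^d$ with a chain control set $Q$ satisfying (H), such that $\underline\lambda=\overline\lambda=1$, $\Lambda(Q)=\lceil\log_2d\rceil$ and*
$$
d-3\lceil\log_2d\rceil-10\ \le\ h_{\rm out}(Q)\ \le\ d .
$$

**Proof:** Apply Theorem 5.3 with $p=\lceil\log_2d\rceil$, $n=d-3p-8\ge1$ and $\gamma=1/d$. The resulting lower bound is at least $n-2$. The upper bound is Corollary 2.3. $\Box$

**5.5 Remark:** Let $h(p,d)$ be the supremum of $h_{\rm out}(Q)/\overline\lambda$ over all sets satisfying (H) in dimension $d$ with $d^+=p$. Theorem 4.3 and Example 4.5 give $h(1,d)=\max\{1,(d-1)/2\}$ for every $d$. Theorem 5.3 gives $\liminf_{d\to\infty}h(p,d)/d\ge1-2^{-p}$. We do not know whether this last bound is optimal for a fixed $p\ge2$.
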